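\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\V}{\mathcal V}
\newcommand{\e}{\epsilon}
\newcommand{\NC}{\mathbf{NC}}
\newcommand{\rank}{\operatorname{rank}}

\title{Deterministic parallel construction of homing sequences for Boolean control networks and of reset words for automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic parallel algorithm is given that finds a homing sequence for every reconstructible Boolean control network (BCN). Given the tables of a BCN with $N$ states and $M$ inputs, it runs in time $O(\log N)$ on a CRCW PRAM with $(NM)^{O(1)}$ processors. The sequence has length $O(N^3\log N)$, and $O(N^2\log N)$ if all states are pairwise distinguishable. Both bounds are within a logarithmic factor of the classical sequential ones. In particular, reset words of synchronizing automata can be found in $\NC$, which answers a question of Eppstein from 1990. In contrast, following the usual greedy rule is $\mathbf P$-hard, however ties are broken. We also find in $\NC$ a product of minimum rank for every finite set of nonnegative integer matrices with joint spectral radius at most one. This includes unambiguous automata.
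\end{abstract}

\section{Introduction}

A control system is \emph{reconstructible} if some input sequence, called a \emph{homing sequence}, lets an observer infer the current state from the outputs without knowing where the system started. Two tasks come with this notion: deciding whether a homing sequence exists, and producing one. Applications need the second. For instance, fault diagnosis in a \emph{Boolean control network} (BCN) model of gene regulation begins by applying a homing sequence \cite{Sridharan}.

For a BCN with $N$ states, Zhang, Zhang and Su \cite{ZZS} reduced the first task to reachability in a \emph{weighted pair graph} with fewer than $N^2$ vertices. Reachability has fast parallel algorithms and small-space algorithms. For the second task they use an automaton whose states are sets of vertices of this graph. The classical polynomial-time alternative is greedy: take two states that are still confused, append a word that separates or merges them, and repeat \cite{Sandberg}. This gives length $O(N^3)$. If all states are pairwise distinguishable it gives length $O(N^2)$, which is optimal in the worst case \cite{Hibbard}. If the output is constant, homing sequences are the \emph{reset words} of automata theory, whose published upper bounds are still cubic \cite{Volkov,Cubic}.

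Each greedy choice depends on all earlier ones. Is this dependence necessary, or is the construction as parallel as the test? Eppstein \cite{Eppstein} asked whether reset words can be found in $\NC$. He noted that concatenating merging words of random pairs gives a randomized parallel algorithm, at the price of much longer words. For machines with pairwise distinguishable states, Ravikumar and Xiong \cite{RX} found homing sequences in randomized time $O(\log^2N)$, and Ravikumar \cite{Ravikumar} in deterministic time $O(\sqrt N\log^2N)$. More recently, Kiefer and Ryzhikov \cite{KR} computed the minimum rank in a monoid of zero-one matrices in $\NC^2$, and left open the parallel construction of a product attaining it.

The aim of this paper is to solve these construction problems deterministically. We find a homing sequence in time $O(\log N)$ with polynomially many processors, and exceed the sequential length bounds only by a factor $O(\log N)$ (Theorem \ref{thm:main}). Any faster algorithm would also speed up directed reachability. We then find products of minimum rank in $\NC$ for nonnegative integer matrices with joint spectral radius at most one (Theorem \ref{thm:matrix}).

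The method keeps a list of words, each of which resolves some of the pairs, and repeatedly squares and thins this list. The thinning by pairwise independent hashing is Nisan's \cite{Nisan}; see \cite{KK,Sivakumar} for such derandomization in $\NC$. Applied to Eppstein's random concatenation, these general tools already put reset words in $\NC$, with length $O(N^4\log N)$, although we have not seen this recorded. Three further steps give our results. First, we preserve only the worst success rate of the list, so approximate counting suffices and each squaring takes constant time. Second, we merge states with a fixed reference state, which saves a factor $N$ in length. Third, for matrices, we replace the greedy steps of Kiefer and Mascle \cite{KM} by random products that can be derandomized.

Section \ref{sec:pre} fixes the model and recalls the weighted pair graph. Section \ref{sec:lists} develops the squaring procedure. Section \ref{sec:main} contains the results on BCNs and the lower bounds. Section \ref{sec:matrix} treats matrices, and Section \ref{sec:end} states what remains open.

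\section{Preliminaries}\label{sec:pre}

We use the following notation.
\begin{itemize}
\item $[1,N]$: the set $\{1,\dots,N\}$
\item $\e$: the empty word
\item $|w|$, $|X|$: the length of a word $w$, the cardinality of a set $X$
\item $x\cdot w$: the state reached from $x$ by reading $w$
\item \emph{shortlex order}: words are ordered by length, and then lexicographically
\item $\otimes$: the Kronecker product
\end{itemize}

\subsection{Finite automata}

A \emph{partial automaton} consists of a finite state set, a finite alphabet and a partial deterministic transition function. A word $w$ \emph{kills} a state $x$ if $x\cdot w$ is undefined. Every extension of $w$ then kills $x$ too. The \emph{restriction} to a set of states is obtained by deleting all other states and the transitions into them. A word kills $x$ in the restriction as soon as its path from $x$ stops or leaves the set.

\begin{definition}
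A nonempty list of words, with repetitions allowed, has \emph{rate} at least $p$ if every state is killed by at least a fraction $p$ of its entries.
\end{definition}

\subsection{Parallel computation}

Our model is the deterministic concurrent-read concurrent-write (CRCW) PRAM, with polynomially many processors and memory cells of logarithmic size. A problem is in $\NC$ if it can be solved in polylogarithmic time in this model; see \cite{Karp}. The following operations are standard for objects of size $K^{O(1)}$.

In constant time one can compose two transition tables, concatenate or compare two words, and find the least of polynomially many numbers or words. Using a balanced tree, in time $O(\log K)$ one can concatenate polynomially many words and compute the action of a word on all states.

In time $O(\log K)$ one can also find, for all vertices $v,v'$ of a labelled directed graph, the shortlex-least label of a path from $v$ to $v'$, if there is one. Indeed, the least labels of paths with at most $2^{i+1}$ edges are obtained from those with at most $2^i$ edges by trying all middle vertices.

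Exact counting is not possible in constant time, so we use the following result.

\begin{proposition}[\cite{Ajtai,GZ}]\label{prop:count}
Fix $a>0$. Given $R\ge2$ bits with sum $S$, a number between $S$ and $(1+(\log_2R)^{-a})S$ can be computed deterministically in constant time with $R^{O(1)}$ processors.
\end{proposition}

\subsection{Boolean control networks and their weighted pair graphs}

A BCN with $n$ state nodes and $m$ input nodes is a system
\begin{equation}\label{BCN}
x(t+1)=f(u(t),x(t)),\qquad y(t)=h(x(t)),
\end{equation}
with $N=2^n$ states and $M=2^m$ inputs. We write $x\cdot u=f(u,x)$. Except in Corollary \ref{cor:space}, the BCN is given by the tables of $f$ and $h$, that is, by its algebraic form. As in \cite{ZZS}, we allow $N\ge2$ and $M$ to be arbitrary integers. Thus \eqref{BCN} is any complete deterministic Moore machine.

\begin{definition}[\cite{ZZS}]
An input word $U$ is a \emph{homing sequence} if $x\cdot U=x'\cdot U$ whenever the initial states $x,x'$ produce the same outputs $y(0),\dots,y(|U|)$ under $U$. The BCN is \emph{reconstructible} if it has a homing sequence.
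\end{definition}

The \emph{weighted pair graph} has vertex set
\[
\V=\{\{x,x'\}: x\ne x',\ h(x)=h(x')\}.
\]
We regard it as a partial automaton. The input $u$ leads from $\{x,x'\}$ to $\{x\cdot u,x'\cdot u\}$ if the latter is in $\V$, and is undefined otherwise. So a word kills a vertex iff it merges the two states or makes their outputs differ at some time. Hence the homing sequences are exactly the words that kill all vertices.

The main theorem of \cite{ZZS} says, in these terms, that the BCN is reconstructible iff each vertex is killed by some word. This can be tested in time $O(\log N)$.

\section{Preliminary results: using lists of words to kill all states}\label{sec:lists}

\subsection{Raising the rate of a list}

Suppose that a list has rate at least $p$. Choose two entries independently and concatenate them. A given state survives the first with probability at most $1-p$, and its image then survives the second with probability at most $1-p$. So the list of all concatenations has rate at least $2p-p^2$. Its size is squared, however. Algorithm \ref{alg:rate} keeps the size fixed by retaining only the concatenations on one line of the plane $\mathbb Z_R^2$.

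\begin{algorithm}[ht]
\caption{Raising the rate of a list}\label{alg:rate}
\begin{algorithmic}[1]
\REQUIRE A partial automaton, a list $F$, and integers $\tau,K$ as in Proposition \ref{prop:rate}
\ENSURE A list of rate at least $1/4$
\STATE $\ell:=\lceil\log_2(2\tau)\rceil$, $\eta:=1/(4\ell)$, $R:=$ the least prime above $4K^2/\eta^2$
\STATE Repeat $F$ cyclically to obtain a list $(w_j)_{j\in\mathbb Z_R}$
\FOR{$\ell$ rounds}
\STATE For all $a,b\in\mathbb Z_R$ and all states $x$, estimate within a factor $1+\eta$ the number $S_x(a,b)$ of indices $j$ such that $w_jw_{aj+b}$ kills $x$
\STATE Choose $(a,b)$ that maximizes the least estimate over all $x$
\STATE Replace the list by $(w_jw_{aj+b})_{j\in\mathbb Z_R}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:rate}
Let $F$ be a list of rate at least $1/\tau$ for a partial automaton, where $\tau$ is a positive integer. Let $K\ge2$ bound $\tau$, the number of states, the size of $F$ and the lengths of its entries. Algorithm \ref{alg:rate} runs in time $O(\log K)$ with $K^{O(1)}$ processors. It returns a list of size $K^{O(1)}$ and rate at least $1/4$, each of whose entries is a concatenation of fewer than $4\tau$ entries of $F$.
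\end{proposition}

\begin{proof}
Define
\[
\tau_0=2\tau,\qquad \tau_{i+1}=\frac{\tau_i+1}{2(1-2\eta)}.
\]
By induction,
\[
1\le\tau_i\le(1-2\eta)^{-i}\Bigl(1+\frac{\tau_0-1}{2^i}\Bigr).
\]
Since $(1-2\eta)^\ell\ge1-2\eta\ell=1/2$, we have $\tau_i\le4K$ for $i\le\ell$, and $\tau_\ell\le4$. We prove that the rate after $i$ rounds is at least $1/\tau_i$.

For $i=0$ this holds because each entry of $F$ is repeated at least $\lfloor R/|F|\rfloor\ge R/(2|F|)$ times. Assume it for some $i<\ell$, and choose $a,b$ uniformly at random. The indices $aj+b$, $j\in\mathbb Z_R$, are uniform and pairwise independent. Thus $S_x(a,b)$ is a sum of pairwise independent indicators. Its variance is at most its mean $\mu_x$, and
\[
\mu_x\ge R\Bigl(\frac2{\tau_i}-\frac1{\tau_i^2}\Bigr)\ge\frac{2R}{\tau_i+1}\ge\frac R{4K}.
\]
Chebyshev's inequality gives
\[
\Pr[S_x(a,b)<(1-\eta)\mu_x]\le\frac{4K}{\eta^2R}<\frac1K .
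\]
Hence some $(a,b)$ has $S_x(a,b)\ge(1-\eta)2R/(\tau_i+1)$ for all $x$. The estimates lie between the true counts and $1+\eta$ times these counts. The pair chosen by the algorithm therefore gives rate at least
\[
\frac{1-\eta}{1+\eta}\cdot\frac2{\tau_i+1}\ge\frac1{\tau_{i+1}}.
\]

Each final entry consists of $2^\ell<4\tau$ entries of $F$. For the running time, store each word together with its transition table. The initial tables take time $O(\log K)$. By Bertrand's postulate $R=K^{O(1)}$, and $R$ is found by parallel trial division. Since $(\log_2R)^{-2}\le\eta$, each round takes constant time by Proposition \ref{prop:count}.
\end{proof}

\subsection{Obtaining a single word}

\begin{proposition}\label{prop:kill}
Under the assumptions of Proposition \ref{prop:rate}, a word that kills all states can be found in time $O(\log K)$ with $K^{O(1)}$ processors. It is a concatenation of $O(\tau\log K)$ entries of $F$.
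\end{proposition}

\begin{proof}
Compute the list of rate at least $1/4$, and let $X$ be the set of all states. By averaging, some entry kills at least $|X|/4$ states of $X$. Counting within a factor $2$, we find in constant time an entry that kills at least $|X|/8$. Append it to the word, and replace $X$ by the set of images of its surviving states. After $\lfloor8\ln K\rfloor+1$ such steps $X$ is empty.
\end{proof}

For an automaton without states we let this procedure return $\e$.

\subsection{An illustrative example}

\begin{example}
Consider the five-state network of \cite{FV}, also used in \cite{ZZS}. Input $1$ maps the states $1,\dots,5$ to $1,4,3,5,4$, input $2$ maps them to $2,3,3,4,4$, and their outputs are $1,1,2,1,2$. The weighted pair graph has the vertices $\{1,2\},\{1,4\},\{2,4\},\{3,5\}$ and two edges,
\[
\{1,2\}\xrightarrow{1}\{1,4\}\xrightarrow{2}\{2,4\}.
\]
The list $(1,2)$ has rate $p=1/2$, and neither entry is a homing sequence. Its square $(11,12,21,22)$ has rate $3/4=2p-p^2$. Only the vertex $\{1,2\}$ survives any entry, namely $12$. The other three entries are homing sequences.
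\end{example}

\section{Main results: using the weighted pair graph to construct homing sequences in parallel}\label{sec:main}

Applying Proposition \ref{prop:kill} with one word for each vertex of $\V$ gives length $O(N^4\log N)$. We first reduce this by treating separation and merging differently. We then consider BCNs that are not reconstructible, and finally the limits of the method.

\subsection{How to construct a short homing sequence}

A word $w$ \emph{separates} $x$ and $x'$ if $h(x\cdot w)\ne h(x'\cdot w)$. If such a word exists, the states are \emph{distinguishable}. Otherwise they are \emph{equivalent}, written $x\sim x'$. Note that $x\sim x'$ implies $x\cdot w\sim x'\cdot w$.

\begin{proposition}\label{prop:separate}
For every BCN \eqref{BCN}, one can find in time $O(\log N)$ a word $U_1$ of length $O(N^2\log N)$ such that $x\cdot U_1\sim x'\cdot U_1$ whenever $x$ and $x'$ produce the same outputs under $U_1$.
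\end{proposition}

\begin{proof}
For each distinguishable pair compute its shortlex-least separating word, and let $\Lambda$ be the set of these words. To bound $|\Lambda|$, imagine running through all words $w$ in shortlex order and refining a partition of the states by the value of $h(x\cdot w)$. Every word of $\Lambda$ splits a block, so $|\Lambda|<N$. Every suffix of a word in $\Lambda$ is the least separating word of the pair reached before it. So $\Lambda$ is closed under suffixes, and its words have length less than $N$.

Restrict the weighted pair graph to its distinguishable pairs. If this restriction has any states, $\Lambda$ has rate at least $1/N$ for it. Proposition \ref{prop:kill} gives a word $U_1$ of length $O(N^2\log N)$ that kills all of them. Under $U_1$ every pair of states therefore shows different outputs at some time, or is equivalent from some time on.
\end{proof}

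In a reconstructible BCN any two equivalent states can be merged, since their outputs never differ. Let $D$ be the maximum, over equivalent pairs, of the length of a shortest merging word. A shortest merging word visits no vertex twice, so $D\le|\V|\le N(N-1)/2$. If all states are pairwise distinguishable, then $D=0$.

A \emph{bottom component} is a strongly connected set of states that is closed under all inputs. The next proposition is the key to the length bound. It uses words that return a reference state to itself, so that only one state of a pair has to be guessed at a time.

\begin{proposition}\label{prop:merge}
Let $X$ be a bottom component of a reconstructible BCN \eqref{BCN}. One can find in time $O(\log N)$ a word $U_X$ of length $O(|X|(N+D)\log N)$ that merges all equivalent pairs in $X$.
\end{proposition}

\begin{proof}
Suppose that $\sim$ divides $X$ into $c$ classes. Let $B$ be a smallest class and $s=|B|$, so that
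\begin{equation}\label{eq:cs}
cs\le|X|.
\end{equation}
Fix $g\in B$. For $z\in B\setminus\{g\}$, let $w_z$ be a shortest word merging $z$ and $g$, followed by a shortest word leading from their common image back to $g$. Then
\[
z\cdot w_z=g\cdot w_z=g,\qquad |w_z|<N+D.
\]
Since $w_z$ fixes $g$ and preserves both $X$ and $\sim$, it maps $B$ into $B$.

Consider the partial automaton on $B\setminus\{g\}$ whose letters are the words $w_z$, a transition being undefined when it reaches $g$. The list of its letters has rate at least $1/s$. Apply Proposition \ref{prop:rate} and expand the letters. We obtain a list $F$ of input words of length less than $4s(N+D)$. All of them fix $g$ and map $B$ into $B$, and each state of $B$ is sent to $g$ by at least a quarter of them. If $s=1$, the list $F=(\e)$ has these properties.

For each of the $c$ classes $E$, choose a word $v_E$ of length less than $N$ that sends some state of $E$ to $g$. It maps all of $E$ into $B$. Let $F'$ be the list of all words
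\[
v_E\,w\,w',\qquad E\text{ a class},\quad w,w'\in F.
\]
Take two equivalent states in $X$ and a random entry of $F'$. With probability $1/c$, the class $E$ is theirs, and $v_E$ sends both into $B$. Given this, $w$ sends the first to $g$ with probability at least $1/4$. Given any such $w$, the word $w'$ sends the image of the second to $g$ with probability at least $1/4$, and it fixes $g$.

So $F'$ has rate at least $1/(16c)$ for the restriction of the weighted pair graph to the equivalent pairs in $X$. In this restriction a vertex can be killed only by merging. Proposition \ref{prop:kill} gives $U_X$ as a concatenation of $O(c\log N)$ entries of $F'$, each of length at most $9s(N+D)$. The length bound follows from \eqref{eq:cs}. Both propositions were applied with $K=N^{O(1)}$, so the time is $O(\log N)$.
\end{proof}

Algorithm \ref{alg:home} combines the two propositions.

\begin{algorithm}[ht]
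\caption{Constructing a homing sequence}\label{alg:home}
\begin{algorithmic}[1]
\REQUIRE A BCN \eqref{BCN}
\ENSURE A homing sequence, or ``No'' if there is none
\STATE If some vertex of the weighted pair graph is killed by no word, return ``No''
\STATE Compute $U_1$ by Proposition \ref{prop:separate}
\STATE Compute a word $U_2$ that sends every state into a bottom component
\STATE For all bottom components $X_1,\dots,X_k$ in parallel, compute $U_{X_j}$ by Proposition \ref{prop:merge}
\RETURN $U_1U_2U_{X_1}\cdots U_{X_k}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm \ref{alg:home} is deterministic and runs in time $O(\log N)$ on a CRCW PRAM with $(NM)^{O(1)}$ processors. It decides whether the BCN \eqref{BCN} is reconstructible, and if so returns a homing sequence of length
\[
O\bigl(N(N+D)\log N\bigr).
\]
This is $O(N^3\log N)$ in general, and $O(N^2\log N)$ if all states are pairwise distinguishable.
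\end{theorem}

\begin{proof}
Step 1 is the test of \cite{ZZS}. For step 3, restrict the BCN to the states outside the bottom components. Each of them is killed by a word of length less than $N$, and one such word for each state gives a list of rate at least $1/N$. Proposition \ref{prop:kill} yields $U_2$, of length $O(N^2\log N)$.

Suppose that two initial states produce the same outputs under the returned word. After $U_1U_2$ their images are equivalent and lie in bottom components. They lie in the same component $X_j$, because they can be merged. The words $U_{X_1},\dots,U_{X_{j-1}}$ keep them equivalent and inside $X_j$, and then $U_{X_j}$ merges them. So the word is a homing sequence. The length bound follows from $\sum_j|X_j|\le N$, and each step takes time $O(\log N)$.
\end{proof}

A reset word of a complete deterministic automaton sends all states to one state, and the automaton is \emph{synchronizing} if it has one. Taking $h$ constant answers Eppstein's question.

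\begin{corollary}
For a synchronizing automaton with $N$ states, a reset word of length $O(N^3\log N)$ can be found in deterministic CRCW time $O(\log N)$ with polynomially many processors.
\end{corollary}

\subsection{Networks that are not reconstructible}

Define the \emph{uncertainty} of an input word as the largest number of final states compatible with one output sequence. Homing sequences have uncertainty $1$. For constant $h$, the uncertainty is the rank of the word.

\begin{theorem}
For every BCN \eqref{BCN}, an input word of minimum uncertainty and of length $O(N^4\log N)$ can be found in time $O(\log N)$ with $(NM)^{O(1)}$ processors.
\end{theorem}

\begin{proof}
Let $\V'$ be the set of vertices that some word kills. Every input is defined on $\V\setminus\V'$ and maps this set into itself. For each vertex of $\V'$ choose a shortest word that kills it. These words have length less than $N^2$, and they form a list of rate at least $1/N^2$ for the restriction to $\V'$. Let $U$ be the word given by Proposition \ref{prop:kill}.

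Let $X$ be the set of final states compatible with one output sequence under $U$. Any two distinct states of $X$ form a vertex of $\V\setminus\V'$. Hence, under any input word, the states of $X$ produce the same outputs and remain distinct. Every word therefore has uncertainty at least $|X|$.
\end{proof}

\subsection{Computational complexity analysis}

The greedy method stores information about all $2^n$ states. Theorem \ref{thm:main} shows that far less memory is enough.

\begin{corollary}\label{cor:space}
Let a reconstructible BCN with $n$ state nodes and $m$ input nodes be given by Boolean circuits for $f$ and $h$. A homing sequence of length $O(n8^n)$ can be printed deterministically using $O((n+m)^2)$ bits of memory, in addition to the memory needed to evaluate the circuits.
\end{corollary}

\begin{proof}
A logarithmic-time CRCW computation with polynomially many processors can be simulated in log-squared space \cite{Karp}. Apply this to Algorithm \ref{alg:home}, and evaluate the circuits whenever a transition is read or two outputs are compared.
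\end{proof}

Next we show that the time bound cannot be improved by much.

\begin{proposition}
With polynomially many processors, deciding reconstructibility for $M\le N^2+1$ takes time $\Omega(\log N/\log\log N)$. Time $o(\log N)$ would give the same bound for reachability in directed graphs with $N$ vertices.
\end{proposition}

\begin{proof}
Given a directed graph with vertices $s$ and $t$, take its vertices as states and let $h$ be constant. For each pair $(x,y)$ take an input that moves $x$ to $y$ if $(x,y)$ is an edge and $x\ne t$, and fixes everything else. One more input moves every state except $t$ to $s$, and fixes $t$. This network is built in constant time, and it is reconstructible iff $t$ is reachable from $s$. Parity reduces to reachability in constant time, and requires time $\Omega(\log N/\log\log N)$ \cite{BH}.
\end{proof}

Finally, the greedy method itself cannot be run in $\NC$ unless $\NC=\mathbf P$. Call a reset word \emph{greedy} if it is obtained from the set of all states by repeatedly appending a shortest word that makes the current set smaller. Ties may be broken in any way.

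\begin{proposition}
Finding a greedy reset word of a synchronizing automaton is $\mathbf P$-hard under logarithmic-space reductions.
\end{proposition}

\begin{proof}
Consider a circuit with gates $1,\dots,k$, where $k\ge2$, gate $1$ is the constant $1$, and every other gate is the NAND of two earlier gates. Computing the value of gate $k$ is $\mathbf P$-complete \cite{Ladner}.

The automaton has a sink, fixed by all letters. Each gate $j$ has an idle state and states $(j,t,\alpha,\beta)$ with $1\le t<j$. The bits $\alpha,\beta$ are registers for the two arguments of gate $j$. A start letter sends the idle state of gate $1$ to the sink, and all states of gate $j\ge2$ to $(j,1,1,1)$. The other letters are $(t,b)$, with $2\le t\le k$ and $b\in\{0,1\}$. Such a letter acts on $(j,t-1,\alpha,\beta)$ as follows. If $t<j$, it changes $t-1$ to $t$ and writes $b$ into each register that corresponds to gate $t$. If $t=j$ and $b=\mathrm{NAND}(\alpha,\beta)$, it leads to the sink. In all other cases it sends a state of gate $j$ to the idle state of that gate.

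Until the start letter is used, the current set contains the sink and all idle states, so the start letter would make it smaller. Hence the greedy steps are single letters up to that point, and the start letter is eventually chosen. The current set then consists of the sink and the states $(j,1,1,1)$, $j\ge2$. States of different gates can merge only in the sink. By induction on $t=2,\dots,k$, the only letter that next makes the set smaller is $(t,b)$, where $b$ is the value of gate $t$. So the automaton is synchronizing, and the last letter of every greedy reset word gives the value of gate $k$.
\end{proof}

\section{How to construct the products of minimum rank studied in \cite{KR}}\label{sec:matrix}

Let $A_1,\dots,A_M$ be nonnegative integer $N\times N$ matrices, and write $A_w$ for the product along a word $w$. Their \emph{joint spectral radius} is $\lim_{t\to\infty}\max_{|w|=t}\|A_w\|^{1/t}$. The family is \emph{unambiguous} if all products are zero-one matrices, in which case this radius is at most one. The transition matrices of a BCN are an example. In an unambiguous family a state may have several successors, so the rate argument no longer applies. We preserve the mean of the list instead.

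\begin{proposition}\label{prop:mean}
Let $B_1,\dots,B_k$ be an unambiguous family of $d\times d$ matrices, $\Omega$ a set of positions, and $t$ a power of two. Suppose that a product of $t$ independent uniformly chosen members vanishes on $\Omega$ with probability at least $1-1/(2d^2)$. Then a word of length $t$ whose product vanishes on $\Omega$ can be found in time $O(\log^2(2kdt))$ with $(kdt)^{O(1)}$ processors.
\end{proposition}

\begin{proof}
Let $\mathcal M$ be the monoid generated by the family, including the identity. Write $|E|_\infty$ for the largest absolute entry of a matrix $E$, and put
\[
\|E\|=\max_{X,Y\in\mathcal M}|XEY|_\infty .
\]
Then $|E|_\infty\le\|E\|\le d^2|E|_\infty$. Multiplication on either side by a matrix in the convex hull of $\mathcal M$ does not increase this norm. So for $G,G'$ in this convex hull,
\begin{equation}\label{eq:square}
\|G^2-G'^2\|=\|G(G-G')+(G-G')G'\|\le2\|G-G'\|.
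\end{equation}

Put $\eta=1/(4td^4)$, and let $R$ be the least prime above $\max(k/\eta,d^2/\eta^2)$. Repeat the generators cyclically to form a list of size $R$. Its mean $G_0$ satisfies $|G_0-B|_\infty\le\eta$, where $B=\frac1k\sum_jB_j$.

Suppose that the current list $(W_j)_{j\in\mathbb Z_R}$ has mean $G_i$. For random $a,b$, the mean of $(W_jW_{aj+b})_{j\in\mathbb Z_R}$ has expectation $G_i^2$. Each of its entries has variance at most $1/R$, by pairwise independence. Since $d^2/(R\eta^2)<1$, Chebyshev's inequality shows that some $(a,b)$ gives a mean $G_{i+1}$ with $|G_{i+1}-G_i^2|_\infty\le\eta$. We find such a pair by exact counting, in logarithmic time, and continue with its list.

After $\ell=\log_2t$ rounds, \eqref{eq:square} gives
\[
\|G_\ell-B^t\|\le(2t-1)d^2\eta<\frac1{2d^2}.
\]
By assumption the entries of $B^t$ in $\Omega$ sum to at most $1/2$. Those of $G_\ell$ therefore sum to less than $1$. As the matrices of the final list are zero-one, one of them vanishes on $\Omega$.
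\end{proof}

The words built in Steps 1 and 2 below are of the kind used sequentially in \cite{KM}; see also \cite{Carpi,KR}. What we add is that random products of fixed short words supply them.

\begin{theorem}\label{thm:matrix}
Given nonnegative integer matrices $A_1,\dots,A_M$ with joint spectral radius at most one, a word $w$ that minimizes $\rank A_w$ can be found in $\NC$. More precisely, for input size $S$ it is found in time $O(\log^3S)$ with $S^{O(1)}$ processors. In particular, a zero product is found if there is one.
\end{theorem}

\begin{proof}
Let $x\cdot w$ now denote the support of row $x$ of $A_w$, and extend this to sets by unions. In Steps 1--3 we assume that the graph of $\sum_uA_u$ is strongly connected. The family is then unambiguous. Indeed, an entry at least $2$ in a product would give a diagonal entry at least $2$ in another product, and hence exponential growth.

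Call distinct states $x,x'$ \emph{siblings} if both lie in some set $z\cdot w$. Unambiguity implies
\begin{equation}\label{eq:sib}
\begin{gathered}
\text{if $x,x'$ are siblings, then for every $w$ the sets $x\cdot w$ and $x'\cdot w$ are disjoint,}\\
\text{and any two distinct states in their union are siblings.}
\end{gathered}
\end{equation}

\emph{Step 1: killing the siblings of one state.} Fix a state $g$, and let $C$ be the set of its siblings. We find a word $v$ with $C\cdot v=\emptyset$. If $C$ is empty, take $v=\e$. Otherwise, for each $x\in C$, strong connectivity gives a word $w_x$ with $\{g,x\}\subset g\cdot w_x$. We compute it as a shortest path from $(g,g)$ to $(g,x)$ in the graph of ordered pairs. By \eqref{eq:sib}, $C\cdot w_x\subset C$.

Put $v_0=\e$ and $v_{i+1}=w_xv_i$, with $x\in C$ chosen uniformly and independently each time. The set $g\cdot v_{i+1}$ contains the disjoint sets $g\cdot v_i$ and $x\cdot v_i$. So $|g\cdot v_i|$ never decreases, and it increases with probability at least $1/N$ whenever $C\cdot v_i\ne\emptyset$. As it is at most $N$,
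\[
\sum_{i\ge0}\Pr[C\cdot v_i\ne\emptyset]\le N^2.
\]
The terms are nonincreasing because $C\cdot w_x\subset C$. Hence $\Pr[C\cdot v_t\ne\emptyset]\le N^2/t$. Proposition \ref{prop:mean} now gives $v$: use the matrices $A_{w_x}$, let $\Omega$ consist of the rows in $C$, and let $t$ be the least power of two with $t\ge2N^4$.

\emph{Step 2: killing one state of every sibling pair.} For each state $z$ choose a shortest word $p_z$ with $g\in z\cdot p_z$. Let $x,x'$ be siblings and let $z\in x\cdot w$. By \eqref{eq:sib} we have $x'\cdot wp_z\subset C$, so $x'\cdot wp_zv=\emptyset$. Thus, after $t$ random words $p_zv$, rows $x$ and $x'$ are both nonzero with probability at most $(1-1/N)^t$.

Apply Proposition \ref{prop:mean} to the matrices $A_{p_zv}\otimes A_{p_zv}$, with $d=N^2$ and with $\Omega$ consisting of the rows indexed by sibling pairs. By the union bound, the least power of two with $t\ge N\ln(2N^6)$ suffices. We obtain a word $V$ such that no two siblings both have nonzero rows in $A_V$.

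Call distinct states $x,x'$ \emph{mergeable} if $x\cdot w$ meets $x'\cdot w$ for some $w$. These are the siblings of the transposed family. Repeating Steps 1 and 2 for that family and reversing the word, we obtain $U$ such that no two mergeable states both have nonzero columns in $A_U$.

\emph{Step 3: reduction to a partial automaton.} Let $J$ be the set of states that have a nonzero column in $A_U$ and a nonzero row in $A_V$. If $J$ is empty, then $A_{UV}=0$ and we are done. Otherwise let $P$ consist of the columns of $A_U$ in $J$, and $P'$ of the rows of $A_V$ in $J$. Then $A_{UV}=PP'$. Define
\[
\Pi_w=P'A_wP,
\]
the $J\times J$ submatrix of $A_{VwU}$. Two ones in a row of $\Pi_w$ would give siblings in $J$, and two ones in a column would give mergeable states in $J$. So $\Pi_w$ is the matrix of a partial injection of $J$. Moreover,
\begin{equation}\label{eq:pi}
\Pi_w\Pi_{w'}=\Pi_{wUVw'},\qquad
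\rank A_{UVwUV}\le\rank\Pi_w\le\rank A_w .
\end{equation}
It therefore suffices to find $w$ that minimizes $\rank\Pi_w$, and to return $UVwUV$.

Call $j\in J$ \emph{mortal} if row $j$ of some $\Pi_w$ is zero. By the first identity in \eqref{eq:pi}, every $\Pi_w$ is defined on the immortal indices and maps them to immortal indices. The sum of row $j$ of $\Pi_w$ is $0$ or $1$, and is a linear function of $A_w$. Let $W$ be a set of words whose matrices affinely span all products. Then $j$ is mortal iff this sum is $0$ for some $w_j\in W$.

We compute $W$ by doubling. Start with $\e$ and the letters. In each round form all concatenations of two current words, and keep a subset whose matrices are an affine basis of their span. Such a subset is found by computing the ranks of all initial segments of the list, in time $O(\log^2S)$ \cite{Mulmuley}. After $i$ rounds all products of length at most $2^i$ are spanned. The affine span of the products of length at most $t$ grows strictly with $t$ until it becomes constant, and has dimension at most $N^2$. So $O(\log S)$ rounds suffice.

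If there is no mortal index, put $w=\e$. Otherwise consider the partial automaton on $J$ with letters $\Pi_{w_j}$, restricted to the mortal indices. Its letters form a list of rate at least $1/N$. By Proposition \ref{prop:kill} and \eqref{eq:pi}, we find a word $w$ such that the image of $\Pi_w$ contains only immortal indices. In both cases every $\Pi_{w'}$ is defined and injective on this image. Hence
\[
\rank\Pi_w=\rank(\Pi_w\Pi_{w'})\le\rank\Pi_{w'}
\]
for all $w'$, as required.

\emph{Step 4: the general case.} Order the strongly connected components so that all matrices are block upper triangular. Apply Steps 1--3 to all diagonal blocks in parallel. Let $r_1,\dots,r_k$ be their minimum ranks, and let $w$ be the concatenation of the words found. Every product has rank at least $\sum_ir_i$. The $i$th diagonal block of $A_w$ has rank $r_i$, so $A_w$ has at most $\sum_ir_i$ nonzero eigenvalues, counted with multiplicity. Therefore $\rank (A_w)^N\le\sum_ir_i$, and $w^N$ has minimum rank.

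All words above have polynomial length. Computing $W$ takes time $O(\log^3S)$, and every other step takes time $O(\log^2S)$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

The weighted pair graph yields a homing sequence in the same parallel time, $O(\log N)$, in which it decides reconstructibility, and no randomness is needed. A variant of the method finds products of minimum rank in $\NC$ for nonnegative integer matrices with joint spectral radius at most one.

Two gaps to the sequential algorithms remain. The length bounds in Theorem \ref{thm:main} carry an extra factor $\log N$, which comes from Proposition \ref{prop:kill}, and we do not know whether it can be removed in $\NC$. Also, the number of processors is a polynomial of high degree, so the algorithms are not work-efficient.

\end{document}
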